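# Cutting Planes and Relative Gradient Errors: What Is the Price of Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, a smooth convex function on $\mathbb R^d$ can be minimized to accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ queries. We determine what remains of this guarantee when each gradient carries an adversarial error of at most $\alpha$ times its own norm. For every fixed $d$ and $\alpha\in(0,1)$, the query complexity is $\Theta(\log^d(1/\varepsilon))$. For strongly convex functions with large condition number $\kappa$, it is $\Theta(\log^{d-1}\kappa\cdot\log(1/\varepsilon))$. Earlier guarantees at a constant error level are polynomial in $1/\varepsilon$ or $\kappa$. Our algorithm is deterministic, and our lower bound holds for randomized algorithms. The lower bound also rules out any query complexity polynomial in $d$ and $\log\kappa$, even when $\alpha=2^{-d}$.

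## 1 Introduction

Learning algorithms seldom see exact gradients. A gradient may be quantized, sparsified, or aggregated from workers that cannot all be trusted. In these situations the error typically scales with the gradient itself. Such errors do not prevent convergence to the exact minimizer, but they can make it much more expensive.

**Relative Errors** The standard model, due to Polyak [17], lets an adversary return any vector within distance $\alpha\|\nabla f(x)\|$ of $\nabla f(x)$. Gradient descent converges for every $\alpha<1$, in a number of steps proportional to the condition number $\kappa$. A line of work studies how much error momentum methods can absorb [6, 7, 10, 11, 20]. All of the resulting bounds are polynomial in $\kappa$.

**Cutting Planes** For badly conditioned problems of moderate dimension, cutting-plane methods need only $O(d\log(\kappa/\varepsilon))$ exact gradients [12, 13, 14]. They use each gradient to discard a half-space. A gradient with relative error discards only a cone. In a narrow valley, the gradient points almost entirely across the valley, and the adversary can erase the small component that tells which way the minimizer lies.

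**Problem Statement** We ask whether a polylogarithmic dependence on $\kappa$ survives a constant relative error and, if so, how it interacts with the dimension. We know of no earlier polylogarithmic upper bound for any $d\ge2$, and of no lower bound excluding a complexity polynomial in $d$ and $\log\kappa$.

**Contributions** We settle the question up to a constant factor in every fixed dimension. First, we show that the adversary can force $d$ nested binary searches, each of which must be repeated at every step of the enclosing one.

> **Theorem (Informal).** For every $\alpha>0$ and large $\kappa$, every algorithm needs $\Omega\big((c\log\kappa/d)^{d-1}\log(1/\varepsilon)\big)$ queries, where $c$ is an absolute constant.

Second, we show that nothing worse can happen, however close $\alpha$ is to $1$.

> **Theorem (Informal).** For every fixed $d$ and $\alpha<1$, $O(\log^{d-1}\kappa\cdot\log(1/\varepsilon))$ queries suffice.

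Thus the power of the logarithm jumps from $1$ to $d$ as soon as $\alpha$ is positive, and then stays there. We also show that quadratics need only $O(d^2\log(\kappa/\varepsilon))$ queries, so they cannot exhibit this phenomenon.

## 2 Background

### 2.1 The Relative Error Model

Norms are Euclidean, $B(z,R)$ is a closed ball, and logarithms are in base 2. Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and let $\kappa=L/\mu\ge2$.

**Assumption 1 (Relative error).** The answer $g$ to each query $x$ satisfies $\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$.

An algorithm is given $\mu,L,\alpha$ and a ball $B(x_0,R)$ containing the minimizer $x^*$. It succeeds if its output $\hat x$ satisfies $\|\hat x-x^*\|\le\varepsilon R$. We write $\mathsf N(d,\alpha,\kappa,\varepsilon)$ for the least number of queries with which a randomized algorithm succeeds with probability at least $2/3$, for all $f\in\mathcal F(\mu,L)$ on $\mathbb R^d$ and all answers obeying Assumption 1.

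**Remark 1.** Our upper bounds allow the errors to depend on the whole history. In our lower bound, the answer is a fixed function of the query. Exact function values are not available, since finite differences would recover the gradient from them.

### 2.2 Compatible Gradients

For $\sigma\in(0,1]$, we call an answer $g$ **$\sigma$-compatible** with a vector $u$ if
$$\langle g,u\rangle\ge\sigma\|g\|^2\quad\text{and}\quad\|u\|\le\|g\|/\sigma .$$
This implies $\|u\|\ge\sigma\|g\|$. For fixed $g$, the set of such $u$ is convex. Assumption 1, by squaring and by the triangle inequality, gives
$$\langle g,\nabla f(x)\rangle\ge\tfrac12\|g\|^2,\qquad\|\nabla f(x)\|\le\frac{\|g\|}{1-\alpha}.\tag{1}$$
Hence every answer is $\frac{1-\alpha}2$-compatible with the true gradient.

## 3 Failure of Polynomial Query Complexity under Relative Errors (Arbitrary Dimension)

We begin with the lower bound, which is explicit in all parameters.

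**Theorem 1.** There are absolute constants $c,C_0>0$ such that, for all $d\ge1$, $\alpha\in(0,1)$, $\varepsilon\in(0,1/2]$ and $\kappa\ge\big((2d)^d/\alpha\big)^{C_0d}$,
$$\mathsf N(d,\alpha,\kappa,\varepsilon)\ \ge\ c\Big(\frac{c\log\kappa}{d}\Big)^{d-1}\log\frac1\varepsilon .$$

*Sketch of proof.* We build $d$ nested valleys. The floor of valley $j$ is the graph of a random function of $x_1,\dots,x_{j-1}$, and its walls are much steeper than those of valley $j-1$. A quadratic term restores convexity.

Off the floor of valley $j$, the gradient is so large that everything about valleys $1,\dots,j-1$ fits within the permitted error. To learn one bit about valley $j-1$, the algorithm must therefore land on the floor of valley $j$. Each landing at a new place costs $b=\Theta(\log\kappa/d)$ comparisons, because the heights of the floor at separated places are independent. One bit of $x_1^*$ thus costs $b^{d-1}$ queries. Repeating the construction at smaller and smaller scales gives the factor $\log(1/\varepsilon)$. The full proof is in Appendix A. ∎

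For example, take $\alpha=2^{-d}$ and $\log\kappa=Cd^2\log(2d)$ with $C$ large. With exact gradients, $O(d^3\log(2d))$ queries halve the distance to the minimizer. With relative errors, $\Omega(d^{d-1})$ queries are necessary.

## 4 Optimizing under Relative Errors: The Case of Fixed Dimension

We now show that Theorem 1 has the right dependence on $\kappa$ and $\varepsilon$.

**Theorem 2.** There is an absolute constant $C$ such that, for all $d\ge1$, $\alpha\in[0,1)$, $\kappa\ge2$ and $\varepsilon\in(0,1/2]$, a deterministic algorithm succeeds with at most
$$\Big(\frac{2d}{1-\alpha}\Big)^{Cd^2}(\log\kappa)^{d-1}\log\frac1\varepsilon$$
queries. All its queries lie in $B(x_0,3R)$, and its output is its last query.

*Sketch of proof.* To halve the radius, we run the $(d-1)$-dimensional algorithm on a fixed finite family of small discs, giving it projected answers. These answers need not be valid for the restriction of $f$ to any of the discs, so no individual run can be trusted.

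Consider instead all functions consistent with the answers. Suppose one of them were nearly flat along a segment leaving its minimizer, relative to the lengths of the nearby answers. Then the run on a disc crossing that segment would have been valid for a slight perturbation of this function. It would have found a short answer, which is a contradiction.

Every consistent function therefore has a sharp minimum, which barely moves when we mix in a small amount of another consistent function. The consistent functions form a convex set, so any two of them are joined by a bounded number of such mixing steps. All their minimizers are thus close together, and we move to any one of them. The full proof is in Appendix B. ∎

For fixed $d$ and $\alpha\in(0,1)$, Theorems 1 and 2 give $\mathsf N=\Theta(\log^{d-1}\kappa\cdot\log(1/\varepsilon))$, uniformly over large $\kappa$ and all $\varepsilon\le1/2$. They also determine the complexity without strong convexity.

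**Corollary 1.** Fix $d$ and $\alpha\in(0,1)$. For $L$-smooth convex functions with a minimizer in $B(x_0,R)$, the query complexity of reaching $f(\hat x)-\min f\le\varepsilon LR^2$ is $\Theta(\log^d(1/\varepsilon))$ as $\varepsilon\to0$. If the answers only satisfy $\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\zeta$, then $O(\log^d(1/\varepsilon))$ queries give
$$\|\nabla f(\hat x)\|\le\frac{\varepsilon LR}4+\frac{6\zeta}{(1-\alpha)^2}.$$

The second statement covers the errors produced by Byzantine-robust aggregation of heterogeneous gradients [7], whenever their relative part is below one.

For quadratics, the exponential dependence on $d$ disappears.

**Proposition 1.** If $f\in\mathcal F(\mu,L)$ is known to be quadratic, then $O\big(d^2\log\frac{\kappa}{(1-\alpha)\varepsilon}\big)$ queries suffice.

Both statements are proved in Appendix C. Table 1 summarizes the results.

**Table 1.** Query complexity for fixed $\alpha\in(0,1)$. Constants in $\Theta_d$ depend on $d$.

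| Objective | Cutting planes, exact gradients | Relative error $\alpha$ |
|---|---|---|
| Smooth convex | $O(d\log\frac1\varepsilon)$ | $\Theta_d(\log^d\frac1\varepsilon)$ |
| Smooth strongly convex | $O(d\log\frac\kappa\varepsilon)$ | $\Theta_d(\log^{d-1}\kappa\cdot\log\frac1\varepsilon)$ |
| Quadratic | $O(d\log\frac\kappa\varepsilon)$ | $O(d^2\log\frac\kappa\varepsilon)$ |

## 5 Related Work

Relative errors have mostly been studied through dimension-free bounds. Lessard, Recht and Packard [11], Gannot [6] and Vasin et al. [20] analyze their effect on momentum methods. Kornilov et al. [10] keep the $\sqrt\kappa$ rate for $\alpha\lesssim\kappa^{-1/2}$. Gaucher, Dieuleveut and Hendrikx [7] extend this to $\alpha\lesssim\kappa^{-1/4}$, in our normalization. Vasin and Gasnikov [19] prove lower bounds that exclude the classical accelerated rate for fixed $\alpha>0$. Their instances are quadratic, so by Proposition 1 they cannot yield Theorem 1.

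Dimension-dependent complexity is well understood for exact oracles [14, 16]. Cutting-plane methods also tolerate weak or inexact oracles [1, 8], provided the error is small compared with the target accuracy. A constant relative error does not meet this requirement. Proposition 1 applies the classical center-of-gravity method [12] to the coefficients of the quadratic. The use of regularization to find small gradients, in Appendices B and C, is standard [15].

Bounds of the form $\log^d$ also arise from nested bisection in fixed-point computation, for example for Tarski fixed points [3]. Etessami et al. [4] prove a matching lower bound in dimension two by forcing repeated binary searches. Theirs is the closest precedent we know for the idea behind Theorem 1. However, nested bisection is not optimal for Tarski fixed points in dimension three [5], or for $\ell_\infty$ contractions [2]. For our problem, the exponent $d$ is optimal in every dimension.

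## 6 Concluding Remarks

In fixed dimension, any relative error level below one permits smooth convex minimization with polylogarithmically many queries. Any positive level raises the power of the logarithm from $1$ to $d$.

Two questions remain. Our prefactors, $(c/d)^d$ and $(2d/(1-\alpha))^{O(d^2)}$, do not match when $d$ grows. Also, we count only queries. Our algorithm selects a consistent function at each step, which is a finite convex feasibility problem by the interpolation theorem of [18], but its large family of discs makes it impractical. Choosing the discs adaptively might address both questions.

## A Proof of the Lower Bound in Theorem 1

Set
$$K=\kappa^{1/(5d)},\quad\omega=K^{-1/2},\quad a=K^{-1/8},\quad Y=K^{d+1},\quad\lambda=K^{-7d},\quad b=\Big\lfloor\frac{\log K}8\Big\rfloor .$$
Below, $C$ denotes absolute constants. For $C_0$ large, the hypothesis on $\kappa$ gives $8a\le\alpha$ and $b^d\le2^b\le K^{1/8}$. It also gives $K\ge C_1^d$ for any prescribed absolute constant $C_1$. We use these facts freely. By scaling, we take $\mu=1/2$, $L=\kappa/2$, $x_0=0$ and $R=a/(1-\lambda)$.

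### A.1 One Stage

For $x\in\mathbb R^d$, define coordinates $y_j=K^{4(j-1)}x_j$, weights $W_j=K^{-3(j-1)}$ and slopes $G_j=K^{j-1}$. Let $Q=\mathrm{diag}(K^{5(j-1)})$, so that $x^\top Qx=\sum_jW_jy_j^2$ and $(Qx)_j=G_jy_j$.

Fix an even convex $C^2$ function $\psi$ such that $\psi=0$ on $[-\omega/2,\omega/2]$, $\psi'(s)=\operatorname{sign}s$ for $|s|\ge\omega$, and $\psi''\le4/\omega$. Fix also a smooth $\beta\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{n\in\mathbb Z}\beta(s-n)=1$. For a vector $v$, write $\beta(v)=\prod_i\beta(v_i)$.

A stage uses the following independent random variables. Level $1$ has a single variable $\xi$, uniform on $[-a,a]$. Each level $j=2,\dots,d$ has coefficients $\xi_{j,n}$, indexed by $n\in\mathbb Z^{j-1}$ and uniform on $[-1/4,1/4]$. Define
$$v_j(y)=(K^{j-i}y_i)_{i<j},\qquad t_1=\xi,\qquad t_j(y)=\sum_n\xi_{j,n}\,\beta(v_j(y)-n),\qquad s_j=y_j-t_j .$$
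Then $|t_j|\le1/4$. The first and second partial derivatives of $t_j$ with respect to $v_j$ are bounded by $C$, because the undifferentiated factors of $\beta$ sum to one.

Let $\bar t_1=\xi$. For $j\ge2$, obtain $\bar t_j$ from $t_j$ by deleting the terms with $|n_1K^{1-j}-\xi|\le2\omega$ or $|n_1K^{1-j}|\ge2Y$. The same derivative bounds hold for $\bar t_j$. Since $K^{1-j}\le\omega$, we have for $j\ge2$:

- $\bar t_j=0$ if $|y_1-\xi|\le\omega$ or $|y_1|\ge3Y$;
- $\bar t_j=t_j$ near every point with $|y_1-\xi|>3\omega$ and $|y_1|\le Y$.

Set $P_j(x)=W_j\psi(y_j-\bar t_j(y))$ and $P=\sum_jP_j$.

**Lemma 1.** The following hold, with derivatives taken with respect to $x$.

1. We have $\partial_jP_j=G_j\psi'(y_j-\bar t_j)$, $\partial_iP_j=0$ for $i>j$, and $|\partial_iP_j|\le CG_iK^{-2(j-i)}$ for $i<j$. In particular, $\|\nabla P_j-(\partial_jP_j)e_j\|\le G_j/K$ and $\|\nabla P\|\le K^d$.
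2. We have $-(C/K)\,Q\preceq\nabla^2P_j\preceq(C/\omega)\,Q$.
3. $P$ vanishes on $B(\xi e_1,K^{-4d})$.
4. Outside $I=\{x:|y_1|\le3Y,\ |y_1-\xi|\ge\omega/2\}$, the function $P_1$ is locally affine, and $P_j=W_j\psi(y_j)$ for $j\ge2$.

*Proof.* For $i<j$, the chain rule gives $|\partial_iP_j|\le W_j\cdot CK^{j-i}\cdot K^{4(i-1)}=CG_iK^{-2(j-i)}$. This proves item 1.

For item 2, take a direction of unit $Q$-norm with $y$-coordinates $h_i$, so that $\sum_iW_ih_i^2=1$. By Cauchy–Schwarz,
$$\sqrt{W_j}\sum_{i<j}K^{j-i}|h_i|=\sum_{i<j}K^{-(j-i)/2}\sqrt{W_i}\,|h_i|\le\sqrt{2/K}.$$
The second derivative of $P_j$ in this direction is
$$W_j\psi''\cdot(h_j-D\bar t_j[h])^2-W_j\psi'\cdot D^2\bar t_j[h,h].$$
The first term lies in $[0,C/\omega]$, and the second has absolute value at most $C/K$.

Items 3 and 4 follow from the vanishing of $\bar t_j$ and the definition of $\psi$. ∎

### A.2 The Function and the Oracle

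Take independent stages $P^{(m)}$, $m\ge0$, with level-1 variables $\xi^{(m)}$. Let $z_0=0$, $z_{m+1}=z_m+\lambda^m\xi^{(m)}e_1$ and $x^*=\lim z_m$. The point $x^*$ and all $z_l$ with $l\ge m$ lie within $2a\lambda^m$ of $z_m$, and $\|x^*\|\le R$. Write $x^{(m)}=(x-z_m)/\lambda^m$, with coordinates $y^{(m)}$ as above. Define
$$f(x)=\tfrac12(x-x^*)^\top Q(x-x^*)+\sum_{m\ge0}\lambda^{2m}P^{(m)}(x^{(m)}).$$

**Lemma 2.** The function $f$ belongs to $\mathcal F(1/2,\kappa/2)$, and its minimizer is $x^*$.

*Proof.* By Lemma 1(3), each term of the series vanishes near $x^*$. The series of gradients converges uniformly by Lemma 1(1). Hence $f$ is $C^1$ and $\nabla f(x^*)=0$.

Let $I_m$ be the set of $x$ such that $x^{(m)}$ lies in the set $I$ of stage $m$. These sets are disjoint. Indeed, if $x\in I_l$ with $l>m$, then $|y_1^{(m)}-\xi^{(m)}|\le4Y\lambda<\omega/2$.

Fix $x$. A stage with $x\notin I_m$ contributes a positive semidefinite Hessian. Its level $j$ contributes only if $j\ge2$ and $|y_j^{(m)}|\in[\omega/2,\omega]$. Since $y_j^{(m)}=K^{4(j-1)}x_j/\lambda^m$, this happens for at most one $m$ for each $j$. Every partial sum defining $f$ therefore has its Hessian between $(1-Cd/K)Q$ and $(1+Cd/\omega)Q$. The eigenvalues of $Q$ lie in $[1,K^{5d-5}]$. So the partial sums, and hence their limit, belong to $\mathcal F(1/2,\kappa/2)$. ∎

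The **depth** of $x$ is the least $m$ with $|y_1^{(m)}-\xi^{(m)}|>3\omega$. At infinite depth, the oracle returns the exact gradient. At depth $m$ there are two rules.

- **Far rule.** If $\|x^{(m)}\|>Y$, return $Q(x-z_m)+\sum_{l<m}\lambda^l\nabla P^{(l)}(x^{(l)})$.
- **Near rule.** Otherwise, let $J$ be the largest level with $|s_J|>\omega$, all quantities referring to stage $m$. It exists because $|s_1|>3\omega$. Return
$$\lambda^m\Big(Qx^{(m)}+G_J\operatorname{sign}(s_J)\,e_J+\sum_{j>J}\nabla P_j^{(m)}(x^{(m)})\Big).\tag{2}$$

**Lemma 3.** This oracle satisfies Assumption 1.

*Proof.* Both rules omit $Q(z_m-x^*)$ and the gradients of the stages after $m$. Together these have norm at most $\lambda^m(2a+2\lambda K^d)\le3a\lambda^m$.

The far rule also omits stage $m$, so its error is at most $2K^d\lambda^m$. Strong convexity gives $\|\nabla f(x)\|\ge\|x-x^*\|/2\ge Y\lambda^m/4$. The relative error is at most $8/K\le\alpha$.

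Under the near rule, $\|x-z_{l+1}\|\le(Y+1)\lambda^{l+1}<\lambda^lK^{-4d}$ for every $l<m$. The earlier stages thus vanish near $x$. Also, $\bar t_j=t_j$ near $x^{(m)}$. By Lemma 1(1), the error is at most $\lambda^m(5G_J/K+3a)\le4aG_J\lambda^m$.

Coordinate $J$ of (2) equals $\lambda^mG_J\big(y_J+\operatorname{sign}s_J+O(K^{-2})\big)$, and
$$|y_J+\operatorname{sign}s_J|=|s_J+\operatorname{sign}s_J+t_J|\ge3/4 .$$
Hence $\|\nabla f(x)\|\ge G_J\lambda^m/2$, and the relative error is at most $8a\le\alpha$. ∎

### A.3 The Cost of a Stage

By averaging over its coins, it suffices to consider a deterministic algorithm run on the random $f$. We treat its output as a further query, repeated forever.

**Phase $m$** runs from the first query of depth at least $m$ up to, but not including, the first query of depth greater than $m$. It may be empty. Whether a query has depth at least $m$ depends only on earlier stages. So do the answers to queries of smaller depth and the answers given by the far rule at depth $m$.

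**Lemma 4.** Fix the stages before $m$, and suppose that phase $m$ starts. Let $\ell\in\{1,\dots,b\}$ and $N=\ell b^{d-1}$. There is a list of at most $2^{\ell-1}$ sequences of $N$ points, determined by levels $2,\dots,d$ of stage $m$, with the following property. With probability at least $0.98$, phase $m$ contains at least $N$ queries, and its first $N$ queries form a sequence in the list.

*Proof.* We drop the index $m$. In the **ideal run**, we continue the interaction from the start of the phase for $N-1$ answers, treating every query of depth at least $m$ as if it had depth $m$. In (2) we use $t_j$ in place of $\bar t_j$, we set $J=1$ if $|s_j|\le\omega$ for all $j\ge2$, and we put $\operatorname{sign}0=1$. The ideal and real runs agree until the phase ends.

*Step 1: probes.* We mark some queries of the ideal run as probes. The level-$d$ probes are all queries answered by the near rule. For $j=d,\dots,2$ we use the following definitions.

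- A level-$j$ probe $y$ is *close* if $|s_j(y)|\le2\omega$. Its *outcome* is "close" in that case, and $\operatorname{sign}s_j(y)$ otherwise.
- A close probe *exposes* all coefficients $\xi_{j,n}$ with $\|n-v_j(y)\|_\infty\le2$.
- Let $n(y)$ maximize $\beta(v_j(y)-n)$, with ties broken by a fixed rule. This maximum is at least $2^{-d}$. A close probe is *fresh* if $\xi_{j,n(y)}$ was not exposed earlier.
- The level-$(j-1)$ probes are the fresh close level-$j$ probes.

Whether a query is a level-$j$ probe depends only on the queries so far and on the levels above $j$.

*Step 2: a query that needs level $j$ is near a level-$j$ probe.* Let $y$ be answered by the near rule, with $|s_i(y)|\le\omega$ for all $i>j$. We claim that some level-$j$ probe $y^\circ$, made no later than $y$, satisfies
$$\|v_{j+1}(y)-v_{j+1}(y^\circ)\|_\infty\le4N.\tag{3}$$
We call the earliest such probe the *anchor* of $y$. Note that (3) implies
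$$\|v_j(y)-v_j(y^\circ)\|_\infty\le\frac{4N}K\le1,\qquad|s_j(y)-s_j(y^\circ)|\le\frac{CdN}K\le\omega.\tag{4}$$

For $j=d$, the query itself satisfies (3). Suppose that the claim holds at level $j\ge2$ and that also $|s_j(y)|\le\omega$. By (4), $y^\circ$ is close. A close probe that is not fresh lies within distance $3$ of an earlier close probe, measured by $v_j$ in the maximum norm. Hence $y^\circ$ is within $3N$ of a fresh close probe, and $y$ is within $3N+1\le4N$ of it. This proves the claim at level $j-1$. The argument applies to any sequence of at most $N$ queries.

*Step 3: fresh close probes are rare.* Fix $j\ge2$ and all variables outside level $j$. We first check that the run can be reconstructed from the outcomes of the level-$j$ probes and the exposed coefficients. If a query has $J>j$, its answer does not involve level $j$. Otherwise the query has an anchor, and there are two cases.

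- If the anchor is not close, (4) shows that $J=j$ and that $\operatorname{sign}s_j(y)$ is the outcome of the anchor.
- If the anchor is close, (4) shows that all coefficients needed to compute $t_j(y)$ and its gradient are exposed.

Now fix $k\ge1$ and a string in $\{+,-,\text{close}\}^{kb}$. Perform the reconstruction with outcomes read from this string, until the string or the run ends. This process reads a level-$j$ coefficient only when it exposes it.

At a fresh probe declared close, $\xi_{j,n(y)}$ is therefore still uniform, and independent of the past and of the other coefficients. Its weight is at least $2^{-d}$, so the probe is truly close with conditional probability at most $2^{d+3}\omega$. Whether it is truly close is determined by the coefficients exposed at that moment. The probability that there are $k$ such probes and that the first $k$ are all truly close is thus at most $(2^{d+3}\omega)^k$.

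The ideal run agrees with the reconstruction for its own string of outcomes, padded if necessary. By a union bound, its first $kb$ level-$j$ probes include $k$ fresh close ones with probability at most
$$(3^b\,2^{d+3}\omega)^k\le(200d)^{-k}.$$
Sum over $k$ and $j$. With probability at least $0.99$, the number of probes drops by a factor of at least $b$ from each level to the next lower one. On this event, the ideal run has at most $(N-1)/b^{d-1}<\ell$ level-1 probes.

*Step 4: the list.* Fix levels $2,\dots,d$. For each string in $\{+,-\}^{\ell-1}$, simulate the ideal run as follows. Assign the signs in the string to the successive level-1 probes, using $+$ if the string runs out. Answer each query with $J=1$ using the sign assigned to its anchor. The $N-1$ answers determine $N$ queries. These sequences form the list, which does not depend on $\xi$.

The probability that some listed point has $|y_1-\xi|\le3\omega$ is at most $2^bb^d\cdot3\omega/a\le3K^{-1/8}\le0.01$. Suppose that no listed point does, and that the event of Step 3 holds. Take the string of true signs of the level-1 probes of the ideal run.

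By induction on time, the simulated, ideal and real runs coincide. Indeed, every query so far is listed, so it has $|s_1|>3\omega$ and does not end the phase. If it has $J=1$, then by (4) its sign is that of its anchor. ∎

### A.4 Conclusion

Suppose that the algorithm makes $T$ queries and succeeds with probability at least $2/3$. Put $\Lambda=\log(1/\varepsilon)\ge1$.

First take $\ell=\min(b,\lfloor\Lambda\rfloor)$, and suppose that $T<\ell b^{d-1}$. By Lemma 4 with $m=0$, with probability at least $0.98$ the output is one of $2^{\ell-1}$ points that do not depend on $\xi^{(0)}$. Given all other variables, $x_1^*$ is uniform on an interval of length $2a$. The success probability is then at most $0.02+2^{\ell-1}\varepsilon R/a<2/3$. Hence
$$T\ge b^{d-1}\min(b,\lfloor\Lambda\rfloor).\tag{5}$$

Next let $k=\lfloor\Lambda/(7d\log K)\rfloor$, and suppose that $k\ge1$. Since $\varepsilon\le\lambda^k$, a successful output satisfies $|y_1^{(m)}-\xi^{(m)}|\le4a\lambda\le3\omega$ for all $m<k$. Success therefore requires phases $0,\dots,k-1$ to be completed with $T$ queries in total. By Lemma 4 with $\ell=b$, each phase is completed with fewer than $b^d$ queries with probability at most $0.02$. By Markov's inequality, this happens to at least half of them with probability at most $0.04$. Hence
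$$T\ge kb^d/2.\tag{6}$$

We have $\log K\le16b$. Using (5) if $k=0$ and (6) if $k\ge1$, we obtain $T\ge b^{d-1}\Lambda/(448d)$. Since $b\ge\log\kappa/(80d)$ and $d\le2^{d-1}$, Theorem 1 follows. ∎

## B Proof of the Upper Bound in Theorem 2

The notation of Appendix A is not used here. Keep $\mu$ fixed, write $x_h$ for the minimizer of a function $h$, and set
$$\tau=\frac{1-\alpha}{2(d+1)},\qquad\sigma_j=(j+1)\tau,\qquad\eta=\frac{\tau^2}{54},\qquad\delta=\frac{\tau\eta}{52}.$$

### B.1 The Algorithm

The procedure $\mathrm{Solve}_j(z,R,L,\varepsilon)$ works in a $j$-dimensional affine space. For $j=0$, it queries the only point. For $j\ge1$, it performs the following **halving step** $\lceil\log(1/\varepsilon)\rceil$ times and then queries the final center.

1. Set $w=(\delta\tau)^2R/50$ and $r=\eta w$. Take an $r$-net $Z\subset B(z,2R)$ of that ball and an $\eta$-net $U$ of the unit sphere, with $|Z|\le(1+4R/r)^j$ and $|U|\le(1+2/\eta)^j$.
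2. For each $(p,e)\in Z\times U$, run $\mathrm{Solve}_{j-1}\big(p,\,4r,\,2L/\eta^2,\,\eta\mu/(16L)\big)$ in the hyperplane $p+e^\perp$. Forward each of its queries. When the answer is $g$, hand back $\tilde g=\|g\|\,\Pi g/\|\Pi g\|$, where $\Pi$ projects onto $e^\perp$. If $\Pi g=0$, hand back $0$.
3. Call $h\in\mathcal F(\mu,L)$ **consistent** if every answer $g$ received in this halving step is $\sigma_j$-compatible with the gradient of $h$ at the corresponding query. Choose any consistent $h$, and replace $z$ by the projection of $x_h$ onto $B(z,R)$. If there is none, keep $z$. Then halve $R$.

**Proposition 2.** Whatever the answers, all queries of $\mathrm{Solve}_j(z,R,L,\varepsilon)$ lie in $B(z,3R)$. If all answers are $\sigma_j$-compatible with the gradients of some $f\in\mathcal F(\mu,L)$ with $x_f\in B(z,R)$, then the last query is within $\varepsilon R$ of $x_f$.

We argue by induction on $j$, the case $j=0$ being trivial. The next three lemmas concern one halving step and assume Proposition 2 for $j-1$. By Section 2.2, the consistent functions form a convex set.

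### B.2 Analysis of a Halving Step

**Lemma 5.** Let $h$ be consistent, with $x_h\in B(z,1.7R)$, and let
$$s=\min_{\|y-x_h\|=w}\frac{h(y)-h(x_h)}w .$$
Then some query $q$ with $\|q-x_h\|\le w$ received an answer of norm at most $s/\delta$.

*Proof.* We have $\mu w/2\le s\le Lw/2$. Let $x_h+we_0$ attain the minimum, and let $m=x_h+we_0/2$, which lies in $B(z,2R)$. Choose $(p,e)\in Z\times U$ with $\|p-m\|\le r$ and $\|e-e_0\|\le\eta$.

Each query $q$ of the corresponding recursive call satisfies $\|q-p\|\le12r$. Hence $\|q-m\|\le13r$ and $\|q-x_h\|\le w$. Suppose, for a contradiction, that all these queries receive answers with $\|g\|>s/\delta$.

On $H=p+e^\perp$, define
$$\tilde h(y)=h(y)+\frac{sw}{r^2}\|y-p\|^2 .$$
This function belongs to $\mathcal F(\mu,2L/\eta^2)$. The segment from $x_h$ to $x_h+we_0$ meets $H$ at a point $m'$ with $\|m'-m\|\le2r$. Thus $\|m'-p\|\le3r$, and convexity gives $h(m')\le h(x_h)+sw$. It follows that $\min\tilde h\le h(x_h)+10sw$. Since $h\ge h(x_h)$, the minimizer of $\tilde h$ lies in $B(p,4r)$.

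We next show that the answers handed back are compatible with $\tilde h$. Let $q$ be a query of the call, with answer $g$, and let $u=\nabla h(q)$. Convexity gives
$$\langle u,x_h-q\rangle\le0,\qquad\langle u,x_h+we_0-q\rangle\le sw .$$
Since $\|q-m\|\le13r$, we get $|\langle u,e_0\rangle|\le2s+26\eta\|u\|$, and so $|\langle u,e\rangle|\le2s+27\eta\|u\|$. The gradient of $\tilde h$ at $q$ is $\tilde u=\Pi u+2sw(q-p)/r^2$. Using $\|u\|\le\|g\|/\tau$ and $s<\delta\|g\|$, we obtain
$$\|\tilde u-u\|\le27\eta\|u\|+\frac{26s}\eta\le\tau\|g\| .$$
Therefore $\langle\Pi g,\tilde u\rangle=\langle g,\tilde u\rangle\ge\sigma_{j-1}\|g\|^2>0$. In particular $\Pi g\ne0$, $\|\tilde g\|=\|g\|$, and $\langle\tilde g,\tilde u\rangle\ge\sigma_{j-1}\|\tilde g\|^2$. Also,
$$\|\tilde u\|\le(1/\sigma_j+\tau)\|g\|\le\|\tilde g\|/\sigma_{j-1}.$$
So $\tilde g$ is $\sigma_{j-1}$-compatible with $\tilde u$.

By induction, the last query of the call is within $4r\cdot\eta\mu/(16L)$ of the minimizer of $\tilde h$. At this query,
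$$\tau\|g\|\le\|\tilde u\|\le\frac{2L}{\eta^2}\cdot4r\cdot\frac{\eta\mu}{16L}=\frac{\mu w}2\le s .$$
Since $\delta<\tau$, this contradicts $\|g\|>s/\delta$. ∎

**Lemma 6.** Let $h$ and $h'$ be consistent, with $x_h\in B(z,1.7R)$, and let $0\le t\le\delta\tau/4$. Then the minimizer $y$ of $(1-t)h+th'$ satisfies $\|y-x_h\|\le2w/(\delta\tau)$.

*Proof.* Take $s$ and $q$ from Lemma 5. By compatibility, both $\nabla h(q)$ and $\nabla h'(q)$ have norm at most $G=s/(\delta\tau)$. Let $\rho=\|y-x_h\|$. We may assume that $\rho\ge w$, and then convexity gives $h(y)-h(x_h)\ge s\rho$. Convexity at $q$ yields
$$h(y)-h(q)\ge s\rho-Gw,\qquad h'(y)-h'(q)\ge-G(\rho+w).$$
As $y$ minimizes the mixture and $tG\le s/4$,
$$0\ge(1-t)s\rho-tG\rho-Gw\ge s\rho/2-Gw .$$
This is the claimed bound. ∎

**Lemma 7.** If $f$ and $h$ are consistent and $x_f\in B(z,R)$, then $\|x_h-x_f\|<R/2$.

*Proof.* Suppose not. By strong convexity, the minimizer of $(1-t)f+th$ is continuous in $t$. So some consistent $f'$ has $\|x_{f'}-x_f\|=R/2$. Both minimizers lie in $B(z,1.5R)$.

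Let $n=\lceil4/(\delta\tau)\rceil$ and $f_i=f+\frac i{2n}(f'-f)$ for $0\le i\le n$. For $i<n$, we have $f_{i+1}=(1-t)f_i+tf'$ with $t=1/(2n-i)\le\delta\tau/4$. We apply Lemma 6 to these steps in order. The total displacement of the minimizer is at most
$$n\cdot\frac{2w}{\delta\tau}\le\frac{10w}{(\delta\tau)^2}=\frac R5 .$$
In particular, the minimizers stay in $B(z,1.7R)$, which justifies each application.

The minimizer of $f_n=(f+f')/2$ is thus within $R/5$ of $x_f$. By the same argument it is within $R/5$ of $x_{f'}$. This gives $R/2\le2R/5$, a contradiction. ∎

### B.3 Conclusion

*Proof of Proposition 2.* Halving step $i\ge0$ has radius $R_i=2^{-i}R$, and its center is within $2R-2R_i$ of the initial center. Its queries are within $2R_i+12r\le3R_i$ of its own center. All queries therefore lie in $B(z,3R)$.

If the answers are compatible with $f$, then $f$ is consistent in every step. By Lemma 7, and because projection onto a ball containing $x_f$ does not increase the distance to $x_f$, each new ball contains $x_f$. The final radius is at most $\varepsilon R$. ∎

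*Proof of Theorem 2.* By (1), the true answers are $\sigma_d$-compatible with the gradients of $f$. Hence $\mathrm{Solve}_d(x_0,R,L,\varepsilon)$ succeeds.

Each halving step makes at most $\tau^{-O(d)}$ recursive calls. Condition numbers in the recursion never exceed $\kappa(2/\eta^2)^d$. Each recursive call of positive dimension therefore performs $\log\kappa+O(d\log(1/\tau))\le\tau^{-O(1)}\log\kappa$ halving steps. There are $d-1$ levels of such calls, and a call of dimension zero makes one query. The total is at most $\tau^{-O(d^2)}(\log\kappa)^{d-1}\log(1/\varepsilon)$. ∎

## C Remaining Proofs

**Proof of Corollary 1.** Let $\mu=(1-\alpha)^2\varepsilon L/120$ and $f_\mu=f+\frac\mu2\|\cdot-x_0\|^2$. Then $f_\mu\in\mathcal F(\mu,2L)$. Comparing with the value at a minimizer of $f$ shows that the minimizer of $f_\mu$ lies in $B(x_0,R)$.

Run the algorithm of Theorem 2 for this class on the unmodified answers, with error level $(1+\alpha)/2$ and accuracy $\mu/L$. It makes $O(\log^d(1/\varepsilon))$ queries. At each of them $\|\nabla f_\mu-\nabla f\|\le3\mu R$, so
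$$\|g-\nabla f_\mu\|\le\alpha\|\nabla f_\mu\|+6\mu R+\zeta .$$
If some answer violates the error level $(1+\alpha)/2$ for $f_\mu$, then $\|\nabla f_\mu\|\le(12\mu R+2\zeta)/(1-\alpha)$ at that query. Otherwise, the last query has $\|\nabla f_\mu\|\le2\mu R$. In both cases some query has $\|\nabla f\|\le(15\mu R+2\zeta)/(1-\alpha)$.

Output the query $\hat x$ with the shortest answer. Since $(1-\alpha)\|\nabla f\|-\zeta\le\|g\|\le2\|\nabla f\|+\zeta$,
$$\|\nabla f(\hat x)\|\le\frac{30\mu R+6\zeta}{(1-\alpha)^2}=\frac{\varepsilon LR}4+\frac{6\zeta}{(1-\alpha)^2}.$$
The point $\hat x$ is within $4R$ of a minimizer. For $\zeta=0$, convexity gives $f(\hat x)-\min f\le\varepsilon LR^2$.

For the lower bound, restrict to $\mathcal F(L/\kappa,L)$ with $\kappa=\varepsilon^{-1/2}$. An $\varepsilon LR^2$-optimal point is then within $\sqrt2\,\varepsilon^{1/4}R$ of $x^*$, and Theorem 1 gives $\Omega(\log^d(1/\varepsilon))$. ∎

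**Proof of Proposition 1.** Take $x_0=0$. The gradient has the form $A_*x-c_*$, where $\theta_*=(A_*,c_*)$ belongs to the convex body
$$\Theta=\{(A,c):A=A^\top,\ \mu I\preceq A\preceq LI,\ \|c\|\le LR\}$$
of dimension $D=d(d+3)/2$. Starting from $\Theta$, let $(A_t,c_t)$ be the centroid of the current body, and query $x_t=A_t^{-1}c_t$. Note that $\|x_t\|\le\kappa R$. If $g_t=0$, then $x_t=x^*$. Otherwise, keep the part of the body where $\langle g_t,Ax_t-c\rangle\ge0$.

This half-space has the centroid on its boundary. By Grünbaum's theorem [9], it keeps at most a $1-1/e$ fraction of the volume.

Let $\rho=(1-\alpha)\varepsilon/(4\kappa^2)$. After $O(D\log(1/\rho))$ steps, the volume is less than $\rho^D\operatorname{vol}\Theta$. So some point of $(1-\rho)\theta_*+\rho\Theta$ was removed, say at step $t$. This means that $\langle g_t,\nabla f(x_t)+\Delta\rangle<0$ for a vector $\Delta$ with $\|\Delta\|\le\rho(L\kappa R+2LR)\le2\rho\kappa LR$. By (1), $\|g_t\|\le4\rho\kappa LR$. By (1) again and strong convexity, the query with the shortest answer is within $4\rho\kappa^2R/(1-\alpha)=\varepsilon R$ of $x^*$. ∎
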